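# The exact minimax risk for low rank and two-way sparse coefficient matrices, a phase transition in the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant in the minimax risk of estimating a low rank matrix with few nonzero rows and columns. Consider a $p\times p$ matrix of rank $r$, supported on an unknown $s_1\times s_1$ block and observed in standard Gaussian noise, with $r\ll s_1\ll p$. We show that the minimax squared Frobenius risk is $(1+o(1))\,rs_1\max\{2,t\}$, where $t\ge1$ solves $t-2\log t-1/t=4\log(p/s_1)/r$. In particular, not knowing the support is asymptotically free exactly when $r$ is at least $8/(3-4\log2)\approx35.2$ times $\log(p/s_1)$. We also find the constant for rectangular supports in two ranges of the rank. As an application, we obtain the best possible constant in two-way sparse multi-task learning, and we show that it drops under the strong signal assumption used to analyze nonconvex methods.

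## 1 Introduction

Many estimation problems impose several structural constraints on one parameter. Up to constants, the minimax risk is usually the sum of the costs of the individual structures. Much less is known about how these costs combine exactly.

In this work we consider the set $\Xi=\Xi(r,s_1,s_2)$ of $p\times k$ matrices with rank at most $r$, at most $s_1$ nonzero rows and at most $s_2$ nonzero columns. We observe $Y=\Theta+E$, where $E$ has i.i.d. $N(0,1)$ entries, and study

$$R=\inf_{\hat\Theta}\sup_{\Theta\in\Xi}\mathbb E\|\hat\Theta-\Theta\|^2 .$$

Here $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_2$ will be the operator norm. Throughout,

$$s=s_1+s_2,\qquad \ell_1=\log(p/s_1),\qquad \ell_2=\log(k/s_2).$$

The order of $R$ is $rs+s_1\ell_1+s_2\ell_2$ [17, 23]. In the regression version of the problem, Yu, Gupta and Kolar [24] showed that suitably initialized gradient descent with hard thresholding (GDT) has squared error of order $s(r+\log(p\vee k))$. They singled out the regime where $r$ is comparable to $\log(p\vee k)$, in which only an unspecified constant separates their bound from the minimax risk. We ask how far that constant can be improved.

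A natural guess adds the known sharp constants for low rank and for sparsity, giving $rs+2s_1\ell_1+2s_2\ell_2$. This turns out to be too small for some ranks and too large for others.

We make three contributions. First, we prove a lower bound by constructing matrices that are easy to detect when the support is known, but cannot be estimated better than by zero when it is not. Second, we prove a matching upper bound. This is the harder part, because a matrix may combine strong and weak directions on a support that is only partly detectable. Third, we transfer the result to multi-task regression and compute the optimal constant in the strong signal regime where GDT operates. For square problems, this constant is strictly smaller than the unrestricted one precisely when the rank is below the phase transition.

### 1.1 Related Work

**Sparse and Low-rank Matrices.** Error rates for row sparse reduced-rank regression were obtained in [6, 21], and for the two-way sparse model in [17, 23, 24]. These results hold up to constant or logarithmic factors. To our knowledge, the sharp constant for the joint structure has not been determined before.

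**Sharp Minimax Constants.** For sparse vectors the minimax risk is asymptotic to $2s_1\ell_1$ [10, 16], also under Gaussian design [22]. For low rank matrices, [9] proves the lower bound $(1-o(1))rs$. At fixed rank, [11] derives the optimal singular value shrinkage from the spiked model asymptotics of [4]. We use that shrinker, and prove the uniform growing rank bounds that we need. Our strong signal result uses block thresholding in the spirit of [8].

**Spiked Models.** Sharp detection results for submatrices with elevated mean appear in [7, 12]. All-or-nothing transitions for rank one sparse priors were proved in [3, 20]. We follow [20] in deducing impossibility of estimation from a small Kullback–Leibler divergence. The function $F$ below is, up to normalization, the rank one free energy (see [19]). Sublinear rank versions of such formulas for symmetric models appear in [2, 15]. These estimation results concern specified priors, whereas our upper bound must cover all priors.

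### 1.2 Organization of the paper

Section 2 constructs the hard matrices. Section 3 states the main result and derives it from three lemmas. Section 4 treats multi-task learning. Section 5 contains the remaining proofs, and Section 6 concludes.

## 2 Two Families of Hard Matrices

For dimensions $m=(m_1,m_2)$ and $x\ge\sqrt{m_1m_2}$, define

$$w(x)=\frac{(x+m_1)(x+m_2)}{x},\qquad q_i(x)=\frac{x^2-m_1m_2}{x(x+m_i)},\qquad \psi(x)=xq_1(x)q_2(x).$$

We extend these functions by constants to $x<\sqrt{m_1m_2}$. A spike with squared singular value $x$ produces a squared empirical singular value near $w(x)$, with squared left and right overlaps near $q_1$ and $q_2$. With $c(\alpha)=-\alpha-\log(1-\alpha)$, put

$$
\begin{aligned}
F(x;m)&=xq_1q_2-m_1c(q_1)-m_2c(q_2)\\
&=x-\frac{m_1m_2}{x}-m_1\log\frac{x(x+m_1)}{m_1(x+m_2)}-m_2\log\frac{x(x+m_2)}{m_2(x+m_1)}
\end{aligned}\tag{1}
$$

for $x\ge\sqrt{m_1m_2}$. This function starts at zero and has derivative $q_1q_2$. Let $x^*\ge\sqrt{s_1s_2}$ be the solution of

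$$rF(x^*;s_1,s_2)=2(s_1\ell_1+s_2\ell_2).\tag{2}$$

Let $t(\lambda)\ge1$ solve $t-2\log t-1/t=4\lambda$. If $p=k$ and $s_1=s_2$, then $x^*=s_1t(\ell_1/r)$.

**Hidden matrices.** The *planting* of an $s_1\times s_2$ matrix $M$ is the $p\times k$ matrix obtained by placing $M$ on independent, uniformly random sets of rows and columns. The hidden prior at level $x$ is the planting of $\sqrt x\,UV^\top$, where $U$ and $V$ are independent uniformly random orthonormal $r$-frames. Equation (2) balances the evidence carried by the true block against the entropy of its location.

**Strong matrices.** If $A$ and $B$ have $r$ columns and at most $s_1-r$ and $s_2-r$ nonzero rows, then

$$\begin{pmatrix}TI_r&B^\top\\ A&AB^\top/T\end{pmatrix}\in\Xi,$$

and its $r$th singular value is at least $T$. Let $G_r(p,s_1)$ be the minimax risk for $p\times r$ matrices with at most $s_1$ nonzero rows. Put independent finitely supported priors on $A$ and $B$, and let $T\to\infty$ with the dimensions fixed. The lower right block vanishes, and so

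$$R\ge G_r(p-r,s_1-r)+G_r(k-r,s_2-r)\ge r(s-2r).\tag{3}$$

## 3 Theoretical Result

### 3.1 Regularity Conditions

We need one condition, which describes the regime of logarithmic or larger rank. We impose nothing on the singular values of $\Theta$.

**Scaling (S).** We have $r\to\infty$ and $r=o(s)$. The ratio $s_1/s_2$ has a limit in $(0,\infty)$, and $\ell_i/r\to\lambda_i\in[0,\infty)$ for $i=1,2$.

### 3.2 Main Result

**Theorem 1.** *Under (S), $R\ge(1-o(1))\,r\max\{s,x^*\}$. Moreover,*

$$R=(1+o(1))\,r\max\{s,x^*\}$$

*in each of the following cases:*

- *(a) $s_1/s_2\to1$ and $\lambda_1=\lambda_2$;*
- *(b) $\min_i\lambda_i\ge(1-\log2)/2$, in which case $R\sim rx^*$;*
- *(c) $\max_i\lambda_i\le\lambda_c:=(3-4\log2)/8$, in which case $R\sim rs$.*

For square problems the formula extends to every sublinear rank.

**Corollary 2.** *If $p=k$, $s_1=s_2$, $r=o(s_1)$ and $s_1=o(p)$, then*

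$$R=(1+o(1))\,rs_1\max\{2,\ t(\ell_1/r)\}.$$

Case (c) with $p=s_1$ and $k=s_2$ shows that $rs$ is the risk when the support is known. Since $t(\lambda_c)=2$, the support of a square problem is free exactly when $\limsup\ell_1/r\le\lambda_c$. At this point the least favorable family switches from strong matrices to hidden ones.

### 3.3 Proof of Theorem 1

For a random matrix $W$ independent of $E$, let $\mathsf I(W)$ be the mutual information between $W$ and $W+E$. Let $\mathrm{mmse}(W)$ be the Bayes risk, and let

$$\mathsf K(W)=\mathrm{KL}(W+E\,\|\,E)=\tfrac12\mathbb E\|W\|^2-\mathsf I(W).$$

We use four standard facts.

- The minimax risk is the supremum of the Bayes risks of finitely supported priors [16].
- The I-MMSE identity [14] states that
$$2\mathsf I(\sqrt bW)-2\mathsf I(\sqrt aW)=\int_a^b\frac{\mathrm{mmse}(\sqrt\tau W)}{\tau}\,d\tau,\tag{4}$$
and the integrand is nonincreasing.
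- Conditioning on a discrete variable $Z$, with $(W,Z)$ independent of $E$, changes $\mathsf I$ and $\mathsf K$ by at most the entropy of $Z$.
- If $\operatorname{rank}W\le r$, the rank $r$ truncated SVD $\tilde W$ of $W+E$ satisfies
$$\|\tilde W-W\|^2\le8r\|E\|_2^2.\tag{5}$$

Below, $M$ is a bounded random $s_1\times s_2$ matrix of rank at most $r$. All error terms are uniform in its law. A *block* is a pair $z=(I,J)$ of row and column subsets, so there are $2^s$ blocks. Let $M_z$ be $M$ with the entries outside $I\times J$ set to zero, and let $\ell(z)=\ell_1|I|+\ell_2|J|$. For a block $Z$ that is a function of $M$, put

$$\mathcal E_Z=\mathbb E\|M-M_Z\|^2,\qquad \mathcal J(M,Z)=\mathbb E\ell(Z)+\mathsf I(M_Z\mid Z)+\tfrac12\mathcal E_Z .$$

The first lemma says that a planted prior behaves as if one block were revealed and the rest were invisible.

**Lemma 3.** *Let the law of $M$ be invariant under row and column permutations, and let $\Theta$ be its planting. Then:*

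- *(i) $\mathsf I(\Theta)\le\mathcal J(M,Z)+2s$ for every $Z$;*
- *(ii) $\mathsf I(\Theta)\ge\mathcal J(M,Z)-Cr^{-1/2}(rs+\mathcal E_Z)$ for some $Z$.*

The proof is in Section 5.2. The second lemma evaluates the hidden prior.

**Lemma 4.** *Under (S), if $\lim\sqrt{s_1s_2}/s<\lim x/s<\lim x^*/s$, then the hidden prior at level $x$ has Bayes risk $rx-o(rs)$.*

The proof is in Section 5.3. The third lemma is the main step. Call constants $a_1,a_2\in(0,1)$ and $\mu_1,\mu_2\ge0$ *admissible* if

$$c(a_iu)+2\mu_i\ge a_1a_2\big(1-\sqrt{1-u}\big)\qquad\text{for } u\in[0,1],\ i=1,2.\tag{6}$$

**Lemma 5.** *For admissible constants, every $M$, and every fixed block $z$ of size $m_1\times m_2$,*

$$\mathrm{mmse}(M_z)+\mathcal E_z\le\frac{2\mathsf K(M)-2\mathsf K(M_z)+r\sum_i\{s_ic(a_i)+2\mu_im_i\}}{a_1a_2}+o(rs).$$

The proof is in Section 5.4. We now combine the three lemmas.

The lower bound in Theorem 1 follows from (3) and Lemma 4. If $\lambda_1=\lambda_2=0$, then $x^*\le s$ eventually and (3) alone suffices.

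For the upper bound, fix $\epsilon>0$. Randomly permuting rows and columns cannot decrease the Bayes risk, and $\Xi$ is a cone. It therefore suffices to bound $\mathrm{mmse}(\sqrt{1+\epsilon}\,\Theta)$ for $\Theta$ as in Lemma 3. Take $Z$ from Lemma 3(ii), and put $D=\mathrm{mmse}(M_Z\mid Z)+\mathcal E_Z$.

Apply Lemma 3(i) to $\sqrt{1+\epsilon}\,M$ with the same $Z$, subtract (ii), and use (4) on both sides. This gives

$$\frac{\epsilon}{1+\epsilon}\,\mathrm{mmse}(\sqrt{1+\epsilon}\,\Theta)\le\epsilon D+o(rs+D).$$

Next, comparing (ii) with (i) for the full block gives

$$\mathsf K(M\mid Z)-\mathsf K(M_Z\mid Z)\le s_1\ell_1+s_2\ell_2-\mathbb E\ell(Z)+o(rs+D).$$

Insert this in Lemma 5, applied conditionally on $Z$. If $\mu_i\ge\lambda_i$, the size of $Z$ cancels from the resulting bound on $D$, and the $o(D)$ term can be absorbed. Letting $\epsilon\to0$, we obtain

$$R\le\frac r{a_1a_2}\sum_is_i\{c(a_i)+2\mu_i\}+o(rs).\tag{7}$$

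It remains to choose the constants. In cases (a) and (c), take

$$t=\max\{2,t(\lambda_1),t(\lambda_2)\},\qquad a_i=a=1-\frac1t,\qquad \mu_i=\mu=\frac{t-2\log t-1/t}{4}.$$

Then $c(a)+2\mu=ta^2/2$, so (7) reads $R\le rst/2+o(rs)$, as required. To check (6), write

$$\frac{c(au)+2\mu}{a^2}=\frac1{2(1-a)}-\int_u^1\frac{v\,dv}{1-av}.$$

The right side increases with $a$, and $a\ge1/2$. At $a=1/2$, Cauchy–Schwarz bounds the integral by $\sqrt{1-u}$, because

$$\int_0^1\frac{v^2\,dv}{(1-v/2)^2}=4(3-4\log2)<1.$$

In case (b), take $a_i=\lim q_i(x^*)$ and $\mu_i=\lambda_i$. By (1) and (2), the bound (7) equals $rx^*+o(rs)$. Since $\max_\alpha\{\alpha-c(\alpha)\}=1-\log2\le2\lambda_i$, we have $c(a_iu)+2\lambda_i\ge a_iu$, which implies (6). ∎

## 4 Application to Multi-task Learning

### 4.1 The Optimal Constant

**Multi-task Model (MTM).** We observe $Y=X\Theta+\sigma E$, where $\Theta\in\Xi$ and $E$ is standard Gaussian. The fixed design $X\in\mathbb R^{n\times p}$ satisfies

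$$(1-\delta)\|\theta\|^2\le\|X\theta\|^2/n\le(1+\delta)\|\theta\|^2$$

for all $2s_1$-sparse $\theta$, with $\delta\to0$.

This is the model of [24] with Gaussian noise and restricted eigenvalues tending to one. A standard Gaussian design satisfies it with high probability when $n\gg s_1\log(ep/s_1)$, so $n\ll p$ is allowed.

**Corollary 6.** *Under (MTM), the minimax risk for estimating $\Theta$ is $(1+o(1))\sigma^2R/n$.*

*Proof.* Rescale so that $Y=\bar X\Theta+E$ with $\bar X=X/\sqrt n$. By [1, Theorem 1.7], $\mathsf I(\varphi(W))\le\mathsf I(W)$ for every 1-Lipschitz map $\varphi$. By Kirszbraun's theorem, it suffices that $\varphi$ be 1-Lipschitz on the support of $W$. For a prior on $\Xi$ and $\tau<1$, identity (4) therefore gives

$$(1-\tau)\,\mathrm{mmse}(\bar X\Theta)\le2\mathsf I(\sqrt{1+\delta}\,\Theta)-2\mathsf I(\sqrt{\tau(1-\delta)}\,\Theta)\le R\log\frac{1+\delta}{\tau(1-\delta)}.$$

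The same argument applies with the two models exchanged. Letting $\delta\to0$ and then $\tau\to1$ shows that the minimax prediction risk is asymptotic to $R$.

Each Bayes risk is half the mean squared distance between two posterior draws. Hence the Bayes risks for prediction and for estimation agree within a factor $1\pm\delta$. ∎

### 4.2 Consequences for GDT

In this subsection the design is orthogonal, so the model reduces to $Y=\Theta+E$. The guarantee for GDT is local, and requires a starting point within a fraction of $\sigma_r(\Theta)$ of the truth. The corresponding benchmark is the minimax risk $R_T$ over $\{\Theta\in\Xi:\sigma_r(\Theta)\ge T\}$. Let $h(\lambda)\ge0$ solve $h-\log(1+h)=2\lambda$.

**Theorem 7.** *Under (S), if $T^2/(rs)\to\infty$, then*

$$R_T=(1+o(1))\,r\sum_is_i\max\{1,h(\lambda_i)\}.$$

Given an independent pilot estimate, this risk is attained by one thresholding step on each side.

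For square problems, $\lim R/R_T>1$ exactly when $\lambda>\lambda_c$. Indeed, in that range $t(\lambda)>2$. If $h=h(\lambda)\ge1$, then also $t(\lambda)>2h$, because $2h-2\log(2h)-1/(2h)<4\lambda$.

The next result concerns the least squares problem that GDT is designed to solve.

**Proposition 8.** *Assume (S) with $\lambda_1+\lambda_2>0$. Let $\hat\Theta$ minimize $\|Y-\Theta\|$ over $\Xi(r,s_1',s_2')$, for any $s_i'\ge s_i$. Its worst case risk over $\Xi$ is at least $(1-o(1))\,r\{x^*+w(x^*)\}$, where $w$ is evaluated at $m=(s_1,s_2)$.*

For square problems this bound is $rs_1(2t+2+1/t)$. Thus even the global minimizer has more than twice the minimax risk. Both results are proved in Section 5.6. The table gives the square case constants in units of $rs_1$.

| $r/\log(p/s_1)$ | Additive guess | Minimax | Strong signal | Least squares, at least |
|---|---|---|---|---|
| 1 | 6 | 8.37 | 7.01 | 18.86 |
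| 6.52 | 2.61 | 3.31 | 2 | 8.92 |
| 35.2 | 2.11 | 2 | 2 | 6.50 |

## 5 Technical Proofs

### 5.1 Spiked Matrices of Growing Rank

Fix $\delta>0$. Let $N$ be a deterministic $m_1\times m_2$ matrix of rank at most $r=o(s)$, with $\delta s\le m_i\le s$. Write $x_l=x_l(N)$ for its squared singular values and $u_l,v_l$ for its singular vectors. Let $(\hat\sigma_j,\hat u_j,\hat v_j)$ be the singular triples of $Y=N+E$. Define $\hat x_j\ge\sqrt{m_1m_2}$ by $w(\hat x_j)=\max\{\hat\sigma_j^2,w(0)\}$.

Call $f(x;m)$ *regular* if it is a fixed continuous function of $(x,m)/s\in[0,\infty]\times[\delta,1]^2$, is nondecreasing in $x$, and vanishes for $x\le\sqrt{m_1m_2}$. Then $f_\epsilon=(f-\epsilon)_+$ is also regular.

We use the Marchenko–Pastur law in the following form. Let $\mathcal T(\omega)$ be the deterministic equivalent of $\operatorname{tr}[E^\top E(\omega-E^\top E)^{-1}]$. Then

$$\mathcal T(w(y))=m_1m_2/y\qquad\text{for } y>\sqrt{m_1m_2}.\tag{8}$$

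By interlacing, a perturbation of rank $o(s)$ does not change the limiting spectral distribution.

**Lemma 9.** *Fix a regular $f$ and $\epsilon>0$. The following hold uniformly in $N$ and in $l\le r$.*

*(i) With probability $1-e^{-\Omega(s)}$, for all $j$ we have $\hat\sigma_j\le\sqrt{w(x_j)}+\epsilon\sqrt s$ and $f_\epsilon(\hat x_j)\le f(x_j)$.*

*(ii) $\mathbb E\sum_jf(\hat x_j)\langle v_l,\hat v_j\rangle^2=f(x_l)q_2(x_l)+o(1)$.*

*(iii) If $x_l=O(s)$, then $\mathbb E\sum_jf(\hat x_j)\langle u_l,\hat u_j\rangle\langle v_l,\hat v_j\rangle=f(x_l)\sqrt{q_1(x_l)q_2(x_l)}+o(1)$.*

*Proof.* Let $x=\max\{x_1,\sqrt{m_1m_2}\}$, and let $g,g'$ be independent standard Gaussian vectors. The Sudakov–Fernique inequality gives

$$\mathbb E\|Y\|_2\le\mathbb E\max_{\|v\|=1}\{\|Nv+g\|+\langle g',v\rangle\}.$$

Removing the components of $g$ and $g'$ in the singular subspaces of $N$ costs at most $2\sqrt r$ in expectation. Let $b$ be the norm of the projection of $v$ on the row space of $N$. By Cauchy–Schwarz, what remains is at most

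$$\sqrt{xb^2+\|g\|^2}+\|g'\|\sqrt{1-b^2}\le\sqrt{(x+\|g\|^2)(1+\|g'\|^2/x)}.$$

Thus $\mathbb E\|Y\|_2\le\sqrt{w(x)}+2\sqrt r$. Apply this to $N$ with its first $j-1$ components removed. Weyl's inequality, Gaussian concentration and uniform continuity of $f$ then give (i).

For (ii) and (iii), take $N$ diagonal, and pass to a subsequence along which $(x_l,m)/s$ converges. Let $H=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, and let $\zeta/\sqrt s$ be a fixed nonreal number. Apart from their common entry, row $l$ and column $l$ of $Y$ are independent standard Gaussian vectors, independent of the remaining minor. By concentration of quadratic forms, the Schur complement of $\zeta-H$ onto these two coordinates is

$$\begin{pmatrix}\zeta-(m_2+\mathcal T(\zeta^2))/\zeta&-\sqrt{x_l}\\-\sqrt{x_l}&\zeta-(m_1+\mathcal T(\zeta^2))/\zeta\end{pmatrix}+o_P(\sqrt s).\tag{9}$$

Its inverse is the Stieltjes transform of the matrix valued spectral measure of $H$ at these coordinates.

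If $x_l/s\to\infty$, the rescaled transform tends to zero. The mass then escapes to infinity, which gives (ii).

Otherwise the rescaled measure converges weakly in probability. By (8), at $\zeta=\sqrt{w(y)}$ the deterministic matrix in (9) has diagonal entries $(y+m_1)/\zeta$ and $(y+m_2)/\zeta$, and determinant $y-x_l$. To the right of the bulk, the limit measure therefore has at most one atom, at $y=x_l$, with residue

$$\frac12\begin{pmatrix}q_1&\sqrt{q_1q_2}\\\sqrt{q_1q_2}&q_2\end{pmatrix}.$$

The eigenvectors of $H$ with positive eigenvalues are $(\hat u_j,\hat v_j)/\sqrt2$, so bounded convergence gives (ii) and (iii). ∎

**Lemma 10.** *There is a randomized estimator with risk at most $\sum_{l\le r}d(x_l)+o(rs)$, uniformly in $N$, where $d(x)=x-\psi(x)$.*

*Proof.* First suppose that $x_1\le Bs$ for a fixed $B$. Take $f(x)=\sqrt{\psi(x\wedge Bs)/s}$ and

$$\hat N=\sqrt s\sum_jf_\epsilon(\hat x_j)\hat u_j\hat v_j^\top .$$

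Lemma 9(i) gives $\mathbb E\|\hat N\|^2\le\sum_l\psi(x_l)+o(1)$. Lemma 9(iii) gives $\mathbb E\langle N,\hat N\rangle\ge\sum_l\psi(x_l)-(\epsilon+o(1))\sqrt B\,rs$. Letting $\epsilon\to0$ slowly proves the claim in this case.

For general $N$, note that $d/s$ is continuous on $[0,\infty]\times[\delta,1]^2$, with $d(0)=0$ and $d(\infty)=m_1+m_2$. By adding and subtracting Gaussian noise as in [17], split $Y$ into independent observations $Y^0$ and $Y^1$ with noise variances $1/\epsilon$ and $1/(1-\epsilon)$.

Put $b=3\sqrt{s/\epsilon}$ and fix a large $\Lambda$. In the singular bases of $Y^0$, partition $N$ into blocks $N_{ij}$, where the first group consists of the $r_1$ singular values of $Y^0$ above $\Lambda b$. Estimate $N_{11},N_{12},N_{21}$ by the corresponding blocks of $Y^1$. Estimate $N_{22}$ from $Y^1$ using the bounded case.

The event $\|Y^0-N\|_2>b$ has exponentially small probability. The loss has polynomially bounded moments uniformly in $N$, so this event contributes $o(1)$. Off this event, $r_1\le r$ and

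$$\sigma_{\min}(N_{11})\ge(\Lambda-1)b,\qquad\|N_{12}\|_2,\|N_{21}\|_2\le b,\qquad\|N_{22}\|_2\le(\Lambda+1)b.$$

The conditional risk is then at most

$$r_1(m_1+m_2)+\sum_ld(x_l(N_{22}))+(o_\epsilon(1)+o(1))\,rs,$$

where $o_\epsilon(1)$ does not depend on $\Lambda$.

Let $S=N_{22}-N_{21}N_{11}^{-1}N_{12}$, so that $\|S-N_{22}\|_2\le b/(\Lambda-1)$. Block elimination shows that the singular values of $N$ and of $N_{11}\oplus S$ agree within a factor $1+O(1/\Lambda)$. By uniform continuity of $d/s$, the first two terms above sum to at most $\sum_ld(x_l(N))+o_\Lambda(1)\,rs$. Let $\Lambda\to\infty$ and then $\epsilon\to0$. ∎

### 5.2 Proof of Lemma 3

(i) Reveal $Z$ and the row and column sets on which $M_Z$ is planted. Since $\log\binom pj\le j\ell_1+s_1$, and similarly for columns, this information has entropy at most $\mathbb E\ell(Z)+2s$.

The remaining mutual information is at most the expected divergence of $N(\Theta,I)$ from any reference law that depends on the revealed information. Choose the conditional law of $M_Z+E$ on the revealed block, and pure noise elsewhere. The expected divergence is then $\mathsf I(M_Z\mid Z)+\mathcal E_Z/2$.

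(ii) Let $Y=M+E$ denote the observation on the true support. For an independent copy $M'$ of $M$, put

$$L_z=\mathbb E'\exp\big(\langle Y,M'_z\rangle-\tfrac12\|M'_z\|^2\big).$$

The likelihood ratio of the full observation is an average over an independent planting of $M'$. Its support meets the true support in the block $z$ with probability at most $e^{-\ell(z)}$. Integrate out the noise off the true support. By Jensen's inequality and permutation invariance,

$$\mathsf K(\Theta)\le\mathbb E\log\sum_ze^{-\ell(z)}L_z\le s+\mathbb E\max_z\{\log L_z-\ell(z)\}.\tag{10}$$

Set $g_z=\log L_z-\langle E,M\rangle-\|M\|^2/2$ and $\bar g_z=\mathbb E[g_z\mid M]$. Then (10) reads

$$-\mathsf I(\Theta)\le s+\mathbb E\max_z\{g_z-\ell(z)\}.$$

The function $g_z$ is convex in $E$. With $\hat M_z=\mathbb E[M_z\mid Y_z]$, its gradient satisfies

$$\|\nabla g_z\|^2=\|\hat M_z-M_z\|^2+\|M-M_z\|^2.$$

The Gaussian infimal convolution inequality [5] states that $\mathbb E\exp\inf_y\{\varphi(y)+\|E-y\|^2/2\}\le e^{\mathbb E\varphi}$. For convex $\varphi$ it implies $\mathbb E\exp(\varphi-\mathbb E\varphi-\|\nabla\varphi\|^2/2)\le1$. Apply this to $g_z/\sqrt r$, conditionally on $M$, and sum over blocks. We obtain

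$$\mathbb E\max_z\Big\{g_z-\bar g_z-\frac{\|\nabla g_z\|^2}{2\sqrt r}\Big\}\le s\sqrt r .$$

Next, compare $\hat M_z$ with the truncated SVD of $Y_z$. By (5) and conditional Jensen,

$$\|\hat M_z-M_z\|^2\le16r(\|E\|_2^2+\xi_z),\qquad \xi_z=\mathbb E[\|E\|_2^2\mid Y_z].$$

Since $\mathbb Ee^{\xi_z/8}\le\mathbb Ee^{\|E\|_2^2/8}\le e^{Cs}$, we have $\mathbb E\max_z\|\hat M_z-M_z\|^2\le Crs$. Combining these bounds gives

$$-\mathsf I(\Theta)\le\mathbb E\max_z\Big\{\bar g_z-\ell(z)+\frac{\|M-M_z\|^2}{2\sqrt r}\Big\}+Cs\sqrt r .$$

Let $Z$ attain this maximum, so that $Z$ depends only on $M$. Each $L_z$ is a probability density with respect to the noise law, and hence $\mathbb E\log L_Z\le\mathsf K(M_Z\mid Z)$. Equivalently, $\mathbb E\bar g_Z\le-\mathsf I(M_Z\mid Z)-\mathcal E_Z/2$. ∎

### 5.3 Proof of Lemma 4

Let $M=\sqrt x\,UV^\top$ and $Y=M+E$. We first show that

$$2\mathsf K(M)\le rF(x;s_1,s_2)+o(rs).\tag{11}$$

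The likelihood ratio is $L=e^{-rx/2}\,\mathbb E'\exp(\sqrt x\operatorname{tr}U'^\top YV')$. We compare it with a Gaussian integral, a standard device for spherical integrals [13].

Let $G_i$ be independent standard Gaussian $s_i\times r$ matrices. Each event $\|G_i\|^2\le rs_i$ has probability at least $1/2$. Given this event, the orthonormal polar factor of $G_i$ is uniform and independent of $(G_i^\top G_i)^{1/2}$, whose mean is a scalar matrix $(1+o(1))\sqrt{s_i}\,I$. By Jensen's inequality, there is a constant $b$ with $b^2=(1+o(1))x/(s_1s_2)$ such that, for all $\gamma_1,\gamma_2\ge1$,

$$L\le4e^{-rx/2}\,\mathbb E_G\exp\Big(b\operatorname{tr}G_1^\top YG_2-\sum_i\frac{\gamma_i-1}2(\|G_i\|^2-rs_i)\Big).$$

Take $\gamma_i=(1+\epsilon)(1+x/s_i)$. Then $\omega=\gamma_1\gamma_2/b^2\sim(1+\epsilon)^2w(x)$. By Lemma 9(i), $\|Y\|_2^2\le\omega/(1+\epsilon)$ with exponentially high probability. On this event, Gaussian integration gives

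$$\frac2r\log L\le-x+\sum_is_i(\gamma_i-1-\log\gamma_i)-\log\det(I-Y^\top Y/\omega)+o(1).$$

The complementary event is negligible, because $|\log L|\le rx/2+r\sqrt x\|Y\|_2$. Integrating (8) shows that at $\omega=w(y)$ the log determinant equals

$$\frac{s_1s_2}y-s_1\log\Big(1+\frac{s_2}y\Big)-s_2\log\Big(1+\frac{s_1}y\Big)+o_P(s).$$

Taking expectations, letting $\epsilon\to0$ and comparing with (1) proves (11).

By (2), it follows that $\mathsf K(M)\le s_1\ell_1+s_2\ell_2$ eventually. For exchangeable rows, the increments of the divergence from a product measure are nondecreasing (Han's inequality). The same holds for columns. Thus every block $z=(I,J)$ satisfies

$$\mathbb E\log L_z=\mathsf K(M_z)\le\frac{|I||J|}{s_1s_2}\,\mathsf K(M)\le\ell(z).$$

The function $\log L_z$ is $\sqrt{rx}$-Lipschitz in $Y$, and $Y$ is $\sqrt x$-Lipschitz in each of $U$ and $V$. A 1-Lipschitz function of a uniform frame in $\mathbb R^{s_i}$ is sub-Gaussian with variance proxy $C/s_i$ [18]. Hence $\log L_z$ is sub-Gaussian with variance proxy $Crs$, and (10) gives $\mathsf K(\Theta)\le Cs\sqrt r$.

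Finally, (4) implies, for any $W$ and $\tau<1$,

$$\mathrm{mmse}(\sqrt\tau W)\ge\tau\,\mathbb E\|W\|^2-\frac{2\mathsf K(W)}{1-\tau}.\tag{12}$$

Apply this to the hidden prior at level $x/\tau$, with $\tau$ fixed and close to one. The reverse bound is attained by the zero estimator. ∎

### 5.4 Proof of Lemma 5

Append $\lceil\delta s\rceil$ zero rows and columns both inside and outside $z$. This leaves $\mathsf K$, mmse and $\mathcal E_z$ unchanged, and it changes the claimed bound by $O(\delta rs)$. We may therefore assume that $m_i$ and $s_i-m_i$ are at least $\delta s$, for a fixed $\delta>0$.

We use a version of (1) in which the overlaps are capped:

$$\Phi(x;m)=\max_{0\le\alpha_i\le a_i}\{x\alpha_1\alpha_2-m_1c(\alpha_1)-m_2c(\alpha_2)\}.$$

The caps allow a single potential to handle both weak and arbitrarily strong directions.

**Step 1: the maximizer.** Any maximizer satisfies

$$\alpha_1=\min\Big\{a_1,\frac{x\alpha_2}{m_1+x\alpha_2}\Big\},\qquad\alpha_2=\min\Big\{a_2,\frac{x\alpha_1}{m_2+x\alpha_1}\Big\}.$$

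Dropping the caps and substituting one relation into the other gives $\alpha_i\le q_i(x)$.

The composed equation has the form $\alpha_2=\phi(\alpha_2)$, where $\phi(\alpha)/\alpha$ is strictly decreasing and $\phi$ is nondecreasing in $x$. It therefore has at most one positive solution. For $x>\sqrt{m_1m_2}$ the origin is not a maximizer, since $c(\alpha)\sim\alpha^2/2$. Hence the maximizer is unique and continuous, and it equals $(a_1,a_2)$ for $x\ge Cs$.

It follows that each $\alpha_i(x;m)$ is regular, and that

$$\partial_x\Phi=\alpha_1\alpha_2,\qquad \partial_{m_i}\Phi=-c(\alpha_i).$$

**Step 2: reduction to an increment bound.** Write $\alpha_i=a_iu_i$, $\rho=u_1u_2$ and $\bar m=(m_1+m_2)/2$. Since $\rho\le u_i$, condition (6) gives

$$\frac{\Phi(x;m)-2\sum_i\mu_im_i}{a_1a_2}\le\rho x-2\bar m\big(1-\sqrt{1-\rho}\big)\le\frac{(x-\bar m)_+^2}x\le\psi(x).$$

The second inequality maximizes over $\rho\in[0,1]$. The third uses $m_1m_2\le\bar m^2$ and $(x+m_1)(x+m_2)\le(x+\bar m)^2$. Also, by definition,

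$$a_1a_2x\le\Phi(x;s_1,s_2)+\sum_is_ic(a_i).$$

Lemma 10 gives

$$\mathrm{mmse}(M_z)+\mathcal E_z\le\mathbb E\sum_{l\le r}\{x_l(M)-\psi(x_l(M_z))\}+o(rs).$$

By the last three displays, it suffices to prove

$$\mathbb E\sum_{l\le r}\{\Phi(x_l(M);s_1,s_2)-\Phi(x_l(M_z);m)\}\le2\mathsf K(M)-2\mathsf K(M_z)+o(rs).\tag{13}$$

Condition on whether $\|M-M_z\|^2>Brs$, for a large constant $B$. This changes each divergence by at most $\log2$, so the two cases can be treated separately.

**Step 3: large energy outside the block.** Suppose that $\|M-M_z\|^2>Brs$ almost surely. Interlacing gives $x_l(M)\ge x_l(M_z)$. By Step 1, the left side of (13) is therefore at most $a_1a_2\mathcal E_z$.

The matrix $M-M_z$ has rank at most $2r$. By (4) and (5),

$$2\mathsf I(M-M_z)\le\int_0^1\min\{\mathcal E_z,Crs/\tau\}\,d\tau\le2\sqrt{Crs\,\mathcal E_z}.$$

Divergence from a product measure is superadditive, so

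$$2\mathsf K(M)-2\mathsf K(M_z)\ge2\mathsf K(M-M_z)\ge\big(1-2\sqrt{C/B}\big)\mathcal E_z .$$

Since $a_1a_2<1$, this proves (13) when $B$ is large.

**Step 4: bounded energy outside the block.** Suppose now that $\|M-M_z\|^2\le Brs$ almost surely. Rotate the rows outside $z$, and the columns outside $z$, by independent uniform orthogonal matrices. This preserves $M_z$ and the singular values of $M$. By convexity, it does not increase $\mathsf K(M)$.

Starting from $z$, add the missing rows one at a time, and then the missing columns. Each added vector $\theta$ is a matrix of squared norm at most $Brs$ applied to an independent uniform unit vector of dimension at least $\delta s$. Hence $\mathbb E\|\theta\|^4\le Cr^2$.

Consider adding a row $\theta^\top$ to the current block $N$, producing $N^+$. Columns are treated by transposition. Let $m$ now denote the size of $N$, and let $G=N^\top N$. From the observation $N+E$, form

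$$A=\sum_j(\alpha_1(\hat x_j)-\epsilon)_+\,\hat v_j\hat v_j^\top,\qquad 0\preceq A\preceq a_1I.$$

Let $y$ be the noisy new row, whose noise is independent of $(M,A)$. The chain rule and the Donsker–Varadhan inequality, with test function $y^\top Ay/2$, give

$$2\mathsf K(N^+)-2\mathsf K(N)\ge\mathbb E\{y^\top Ay+\log\det(I-A)\}=\mathbb E\{\theta^\top A\theta-\operatorname{tr}c(A)\}.$$

By invariance under sign changes, $\mathbb E[A\mid M]$ is diagonal in a right singular basis of $N$. Lemma 9(ii) and $q_2\ge\alpha_2$ therefore yield

$$\mathbb E[A\mid M]\succeq(\alpha_1\alpha_2)(G)-2\epsilon I.$$

Lemma 9(i) yields $\mathbb E[\operatorname{tr}c(A)\mid M]\le\operatorname{tr}c(\alpha_1(G))+o(1)$. Thus

$$2\mathsf K(N^+)-2\mathsf K(N)\ge\mathbb E\{\theta^\top(\alpha_1\alpha_2)(G)\theta-\operatorname{tr}c(\alpha_1(G))\}-C\epsilon r.\tag{14}$$

By Step 1, the expression in braces is the derivative at $u=0$ of

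$$u\mapsto\operatorname{tr}\Phi(G+u\theta\theta^\top;m_1+u,m_2).$$

It remains to compare this derivative with the increment over $[0,1]$. All matrices on this path have rank at most $r$. A continuous function on $[0,\infty]$ is a uniform limit of polynomials in $(1+x)^{-1}$, so it is uniformly continuous in operator norm on positive semidefinite matrices.

If $\|\theta\|^2\le\sqrt{rs}=o(s)$, the derivative therefore varies by $o(\|\theta\|^2+r)$ along the path. It is always $O(\|\theta\|^2+r)$. By the fourth moment bound, the event $\|\theta\|^2>\sqrt{rs}$ contributes $O(r^2/\sqrt{rs})=o(r)$ in expectation.

The expected increment of the potential is thus at most the left side of (14) plus $C\epsilon r+o(r)$. Summing over at most $s$ additions and letting $\epsilon\to0$ proves (13). ∎

### 5.5 Proof of Corollary 2

Pass to a subsequence along which $\ell_1/r$ converges in $[0,\infty]$. If the limit is finite, then $r\to\infty$ and Theorem 1(a) applies.

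Otherwise $t(\ell_1/r)\sim4\ell_1/r$, and we must show that $R\sim4s_1\ell_1$. For the lower bound, use (3) with rank one and the sparse vector result $G_1(p,s_1)\sim2s_1\ell_1$ [10, 16].

For the upper bound, condition on an $s_1\times s_1$ block containing the support. Its entropy is at most $(2+o(1))s_1\ell_1$. By (4) and (5), every prior satisfies

$$(1-\tau)\,\mathrm{mmse}(\Theta)\le2\mathsf I(\Theta)-2\mathsf I(\sqrt\tau\Theta)\le(4+o(1))s_1\ell_1+Crs\log(1/\tau).$$

The last term is $o(s_1\ell_1)$ for fixed $\tau$. Let $\tau\to0$. ∎

### 5.6 Proofs of Theorem 7 and Proposition 8

**The row sparse problem.** We first show that $G_r(p,s_1)\sim rs_1\max\{1,h\}$, where $h=h(\lambda_1)$.

The lower bound $rs_1$ is immediate. For $0<h'<h$, form $s_1$ groups of $\lfloor p/s_1\rfloor$ rows. In each group, draw one uniformly chosen row from $N(0,h'I_r)$. Let $L$ be the single-row likelihood ratio, evaluated at that row. As in (10), the divergence of one group is at most $\mathbb E\log(1+L/\lfloor p/s_1\rfloor)$.

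The variable $\log L$ has variance $O(r)$ and mean $r(h'-\log(1+h'))/2$, which is eventually below $\log\lfloor p/s_1\rfloor$. The divergence of one group is therefore $O(\sqrt r)$, and (12) gives the lower bound $(1-o(1))rs_1h$.

For the upper bound, keep a row $y$ if $\|y\|^2\ge r(1+h+\epsilon)$, and set it to zero otherwise. Let $\theta$ be its mean.

- If $0<\|\theta\|^2\le r(h+2\epsilon)$, the loss is at most the larger of $\|\theta\|^2$ and the squared noise norm. The risk is at most $r\max\{1,h+2\epsilon\}+O(\sqrt r)$.
- A larger row is discarded with probability at most $C_\epsilon/\|\theta\|^2$, by Chebyshev's inequality. Its risk is at most $r+C_\epsilon$.
- The zero rows contribute at most $pr\,\mathbb P(\chi^2_{r+2}\ge r(1+h+\epsilon))=o(rs)$, by the Chernoff bound.

Letting $\epsilon\to0$ proves the claim.

**Proof of Theorem 7.** The construction behind (3) also applies to $R_T$, which gives the lower bound.

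For the upper bound, split $Y$ into $Y^0$ and $Y^1$ as in Lemma 10. Let $\Theta^0$ be the least squares estimate over $\Xi$ from $Y^0$. The basic inequality and a union bound over supports give $\mathbb E\|\Theta^0-\Theta\|^4\le C(rs/\epsilon)^2$.

Choose orthonormal $r$-frames $U$ and $V$ whose spans contain the column and row spaces of $\Theta^0$. Put $P=I-UU^\top$ and $Q=I-VV^\top$. We have the orthogonal decomposition

$$\Theta=(\Theta V)V^\top+U(\Theta^\top U)^\top Q+P\Theta Q.$$

Since $\Theta=\Theta\Theta^+\Theta$ and $P\Theta^0=\Theta^0Q=0$, the last term has norm at most $\|\Theta^0-\Theta\|^2/T$. Its mean square is $o(rs)$, and we estimate it by zero.

The matrices $\Theta V$ and $\Theta^\top U$ are row sparse. Given $Y^0$, they are observed as $Y^1V$ and $Y^{1\top}U$, each in white noise of variance $1/(1-\epsilon)$. Apply the thresholding rule to each, and let $\epsilon\to0$. ∎

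**Proof of Proposition 8.** Use the hidden prior at a level $x$ allowed by Lemma 4. Its posterior mean has mean square $o(rs)$, and

$$\mathbb E\|\hat\Theta-\Theta\|^2=rx-o(rs)+\mathbb E\big\|\hat\Theta-\mathbb E[\Theta\mid Y]\big\|^2.$$

Moreover, $\|\hat\Theta\|^2$ is the largest sum of the top $r$ squared singular values over the permitted submatrices. Hence $\|\hat\Theta\|^2\ge r\sigma_r^2(M+E)$.

Take $\zeta=\sqrt{w(y)}$ with $\lim\sqrt{s_1s_2}/s<\lim y/s<\lim x/s$. Form the Schur complement of $\zeta-H$ onto all $2r$ signal coordinates. The eliminated block is positive definite with high probability. By the Hanson–Wright inequality and a net in $\mathbb R^{2r}$, the complement equals the deterministic matrix in (9) tensored with $I_r$, up to $o_P(\sqrt s)$ in operator norm.

That $2\times2$ matrix has determinant $y-x<0$. Thus $\zeta-H$ has $r$ negative eigenvalues, and $\sigma_r^2(M+E)\ge w(y)$ with high probability. Let $y$ and $x$ approach $x^*$. ∎

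## 6 Conclusion

We determined the asymptotic minimax risk for square low rank and two-way sparse matrices at every sublinear rank. The costs of the rank and of the support do not add. The risk is the larger of the known support risk and the energy that a matrix with a flat spectrum can hide. For multi-task learning with a nearly isometric design, this gives the limit on any improvement of the guarantee in [24].

Three questions remain open. For unbalanced problems outside cases (b) and (c), our lower bound and the upper bound (7) need not match. Our upper bounds use Gaussian noise. Finally, the upper bound in Theorem 1 comes from the minimax theorem and does not provide an efficient estimator.
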